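# Limits on the F1-Score of Finite Automata for Nested Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner such as PL\* models the input language of a parser by a deterministic finite automaton (DFA), even when that language has unbounded nesting. The model is then judged by its F1-score, computed by counting strings. We ask for the highest score that *any* DFA with $s$ states can achieve on strings of length $\ell$. This limits every such learner, whatever queries it uses.

In this work, we show that the three nested languages used to evaluate PL\*, taken without a depth bound, obey three different laws as $\ell$ grows. For $s$ between a constant and $\sqrt\ell$, the best score is $s^3/\ell^{3/2}$ for arithmetic expressions, up to a factor polylogarithmic in $\ell$. In the same range it is $\exp(-\Theta(\ell/s^2))$ for JSON, up to factors polynomial in $\ell$. These are the two sides of a dichotomy for languages with one bracket type and a strongly connected finite control. For two bracket types, the best score is $\exp(-(\pi^2/2+o(1))\,\ell/\log_2^2 s)$ when $s\to\infty$ and $\log^2 s=o(\ell/\log\ell)$. Restricting the nesting depth attains the last two bounds. For arithmetic expressions it can be exponentially worse than a simple over-approximation.

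## 1 Introduction

Language learning is used to recover the input format of a program from blackbox access to its parser. Fernando, Rubin and Gopinath [8] introduced PL\*, a variant of L\* [1] that exploits a parser's ability to recognise prefixes of valid inputs. They report F1-scores of at least 0.9 on arithmetic expressions (`arith`), a fragment of JSON (`json`), and well-matched strings over two bracket types (`dyck`). Their targets have depth bounds, chosen to imitate unrestricted nesting. Their test strings have lengths at most 200, 40 and 20 respectively.

How far can such results be extended to longer inputs? One could improve the sampler, the learner or the queries, but the hypothesis would still be a DFA.

Let us consider an example. The natural DFA for a nested language follows the brackets up to some depth and rejects everything deeper. A learner need not do this. It could count brackets modulo a number, hash the stack, or accept some invalid strings to gain recall. Both `arith` and `json` have one bracket type, so one might expect such techniques to work equally well on both. They do not. With $\ell^{0.4}$ states, the best score is $\ell^{-0.3+o(1)}$ on `arith` and $\exp(-\Theta(\ell^{0.2}))$ on `json`.

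**Contributions.** We bound the score of every DFA on each of the three languages, and give DFAs that match the bounds to the accuracy shown in Table 1.

| Target | Best F1-score with $s$ states | Range | States for F1 $\ge0.9$ |
|---|---|---|---|
| `arith` | $s^3\ell^{-3/2}$, up to a polylogarithmic factor | $s_0\le s\le\sqrt\ell$ | $\Theta(\sqrt\ell)$ |
| `json` | $e^{-\Theta(\ell/s^2)}$, up to polynomial factors | $s_0\le s\le\sqrt\ell$ | $\Theta(\sqrt\ell)$ |
| `dyck` | $e^{-(\pi^2/2+o(1))\ell/\log_2^2s}$ | $1\ll\log s\ll\sqrt{\ell/\log\ell}$ | $2^{\Theta(\sqrt\ell)}$ |

*Table 1: Results for unrestricted nesting, at large lengths $\ell$ that occur in the target. Here $s_0$ is a constant.*

The first two rows follow from a general dichotomy, decided by whether the finite control of the parser favours opening or closing brackets. For `dyck`, we also find the exact limit of the best score when $\log s$ is proportional to $\sqrt\ell$.

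Section 2 gives definitions, Section 3 states the problem, and Section 4 reviews earlier work. Section 5 proves the bounds, and Section 6 applies them to the benchmarks. Section 7 discusses their scope.

## 2 Background

### 2.1 Precision, Recall and F1-score

For a language $X$, let $X_\ell$ be its set of strings of length $\ell$. We call $\ell$ *admissible* if $X_\ell\ne\varnothing$.

**Definition 2.1 (F1-score).** For a target $X$, a hypothesis $H$ and an admissible $\ell$,
$$\mathrm{prec}=\frac{|H_\ell\cap X|}{|H_\ell|},\qquad \mathrm{rec}=\frac{|H_\ell\cap X|}{|X_\ell|},\qquad \mathrm{F1}=\frac{2|H_\ell\cap X|}{|H_\ell|+|X_\ell|}.$$

We ignore hypotheses with $H_\ell\cap X=\varnothing$, which score zero. As a harmonic mean, F1 lies between $\min(\mathrm{prec},\mathrm{rec})$ and twice that value, and is at most $\sqrt{\mathrm{prec}\cdot\mathrm{rec}}$.

### 2.2 Skeletons and Single-Bracket Languages

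**Definition 2.2 (Skeleton).** A *skeleton* is a strongly connected DFA with a partial transition function, state set $Q$, initial state $q_0$ and one final state $q_f$. Each transition has a *height* in $\{-1,0,1\}$, and heights add along paths. We require a cycle of positive height and a cycle of negative height.

A path is *well-nested* if it has height zero and no prefix of negative height. Its *depth* is the greatest height of a prefix.

**Definition 2.3 (Single-Bracket Language).** $X$ is a *single-bracket language* with a given skeleton if:

1. every string of $X$ labels a well-nested path from $q_0$ to $q_f$; and
2. some $w_0\in X$ has, for each $q\in Q$, a factorisation $xy$ such that $x$ leads to $q$, and $xwy\in X$ whenever $w$ labels a well-nested loop at $q$.

Intuitively, the skeleton is a parser that has lost its bracket counter.

Let $M(\vartheta)$ be the matrix whose $(q,q')$ entry sums $e^{\vartheta\cdot\text{height}}$ over the transitions from $q$ to $q'$. Its Perron eigenvalue $\Lambda(\vartheta)$ is analytic and log-convex, and tends to infinity as $\vartheta\to\pm\infty$. Let $\theta$ be its unique minimiser, and put $\lambda=\Lambda(\theta)$.

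**Definition 2.4 (Bias).** The skeleton is *unbiased* if $\theta=0$, that is, if $\Lambda'(0)=0$. Otherwise it is *biased*.

In words, a skeleton is unbiased if a uniformly random long path in it opens and closes brackets at the same rate.

### 2.3 Standard Tools

We write TV for total variation distance and KL for relative entropy. We use optional stopping, Azuma's inequality, and Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$. The negative part of $\ln(P/P')$ has $P$-expectation at most $\mathrm{TV}(P,P')$, so
$$\mathbb E_P|\ln(P/P')|\le \mathrm{KL}(P\|P')+\sqrt{2\,\mathrm{KL}(P\|P')}.\tag{1}$$

We also use two published results.

- **Finner's inequality** [9]. If each of finitely many finite-valued variables occurs in exactly two of the non-negative functions $f_i$, then $\sum\prod_i f_i\le\prod_i\|f_i\|_2$. The sum is over all assignments, and each norm is over the variables of its own function.
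- **Depth of a random Dyck path** [10, 11]. For $x>0$, the fraction of Dyck paths of length $\ell$ with depth at most $x\sqrt\ell$ tends to the continuous distribution function
$$\Psi(x)=\sum_{j\in\mathbb Z}(1-4j^2x^2)e^{-2j^2x^2}.$$

## 3 Problem Statement

Fix a target $X$. Let $F^*(s,\ell)$ be the largest F1-score at length $\ell$ of a DFA with at most $s$ states. The DFA may depend on $\ell$. We aim to determine $F^*$, and to decide when restricting the nesting depth attains it.

If strings are pooled over a range of lengths, as in [8], the pooled score is at most the largest single-length score. Upper bounds on $F^*$ therefore apply to that setting too.

## 4 Related Work

### 4.1 Regular Approximation

Nederhof [14] compares regular approximations of context-free grammars experimentally. Clun et al. [4] compute the precision and recall of a given automaton against a regular target by counting strings of each length. Neither work bounds the score of all automata of a given size.

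Eisman and Ravikumar [7] and Sin'ya [15] prove inapproximability results in which error is measured against *all* strings of a given length. Nested languages have density zero, so this measure differs greatly from F1. Sin'ya's work is the closest to ours. He shows that every regular superset of the one-bracket Dyck language has positive density, and that counting modulo an odd $m$ gives a superset of density $1/m$. Our construction in Section 5.2 refines this counter to gain a factor $m^3$ with $O(m)$ states.

### 4.2 Bounded Memory

Magniez, Mathieu and Nayak [12] show that one-pass randomised recognition of two bracket types takes $\tilde\Theta(\sqrt\ell)$ bits in the worst case. Movassagh and Shor [13] show that the uniform superposition of coloured Motzkin paths has entanglement of order $\sqrt\ell$ across its middle. The same scale appears in our threshold for `dyck`. To obtain the sharp exponent below that scale, we use many cuts, chosen separately for each bracket shape.

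In the *coin problem*, a machine with little memory must detect the bias of a coin. Braverman, Garg and Woodruff [2] prove a polynomial lower bound on the number of states needed to approximate majority. Braverman, Garg and Zamir [3] locate the onset of polynomial memory at bias $\ell^{-1/3}$. Our Lemma 5.4 is a form of their cube-root phenomenon, which we prove in the version we need.

To our knowledge, the trade-offs in Table 1 and the role of bias have not been established before.

## 5 Method

We first collect estimates about skeletons (Section 5.1). We then treat unbiased skeletons (5.2), biased skeletons (5.3), constant scores (5.4) and two bracket types (5.5).

In Sections 5.1–5.4, $X$ is a fixed single-bracket language, and $\ell$ is admissible and sufficiently large. The positive constants $c,C,s_0,d_0$ depend only on $X$ and its skeleton. The values of $c$ and $C$ may change between uses.

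### 5.1 The Reference Chain

Give a path of length $k$ and height $y$ the *weight* $\lambda^{-k}e^{\theta y}$. Let $r$ be a positive right Perron eigenvector of $M(\theta)$. The *reference chain* $\mu$ is the Markov chain in which a path from $q$ to $q'$ has probability equal to its weight times $r(q')/r(q)$. Thus weights and probabilities agree up to constants, and all strings of $X_\ell$ are equally likely.

Write $q_t$ and $h_t$ for the state and height at time $t$. The stationary mean height of a step is $\Lambda'(\theta)/\lambda=0$. Solving the Poisson equation of this finite irreducible chain gives $f\ge0$ such that
$$Y_t=h_t+f(q_t)$$
is a martingale. Its increments $\xi_t$ are bounded.

Let $\sigma_q^2=\mathbb E_\mu[\xi_t^2\mid q_t=q]$, with stationary mean $\sigma^2$. We have $\sigma^2>0$ because some cycle has non-zero height. A second Poisson equation gives $g\ge0$ with
$$\mathbb E_\mu[g(q_{t+1})-g(q_t)\mid q_t=q]=\sigma^2-\sigma_q^2.\tag{2}$$
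Hence $Y_t^2+g(q_t)-\sigma^2t$ is also a martingale.

There are two loops at $q_0$ with equal lengths and heights of opposite signs. Let $\Delta>0$ be the difference of their heights. By adding common initial and final parts, we obtain from each state two paths of a fixed length $\kappa$, with the same endpoint and heights differing by $\Delta$. Call them the *high* and *low switches* at that state. Their probabilities have ratio $e^{\theta\Delta}$.

The *backward heights* of a path of length $k$ are $h_{k-t}-h_k$ for $t=0,\dots,k$.

**Lemma 5.1.** *Let $m\ge2$. Among paths of length $k$:*

*(a) those that reach height $m$ before $-1$ have total weight $O(1/m)$;*

*(b) those that do so, or reach neither height, have total weight $O(1/m+1/\sqrt k)$;*

*(c) those with a prescribed height modulo $m$ have total weight $O(1/m+1/\sqrt k)$.*

*Parts (a) and (b) also hold for backward heights.*

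*Proof.* Stop the chain when its height leaves $[0,m-1]$. By the first martingale, it leaves at $m$ with probability $O(1/m)$. By the second, the expected stopping time is $O(m)$. This proves (a), and gives $O(1/m+m/k)$ for (b). That suffices for $m\le\sqrt k+1$, and the set in (b) shrinks as $m$ grows.

For backward heights, reverse all transitions and negate their heights. This replaces $\theta$ by $-\theta$ and preserves weights, and the argument above did not use determinism.

For (c), cut the path into blocks of length $\kappa$. Except with probability $O(e^{-ck})$, at least $ck$ blocks are switches. Condition on everything except which switches are high. The height is then a constant plus $\Delta$ times a binomial variable. This variable is unimodal with largest atom $O(1/\sqrt k)$. The prescribed residue therefore has probability at most $\Delta/m+O(1/\sqrt k)$. ∎

**Lemma 5.2.** *For $d_0\le d\le\sqrt\ell$, the strings of $X_\ell$ of depth at most $9d$ have total weight at least $c(d\ell)^{-1}e^{-C\ell/d^2}$. In particular,*
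$$|X_\ell|\ge c\lambda^\ell\ell^{-3/2}.\tag{3}$$

*Proof.* Put $\ell'=\ell-|w_0|$. We construct well-nested loops of length $\ell'$ in four steps.

*Confinement.* Let $\varphi(y)=\cos^2(\pi y/2d)$ on $[-d,d]$, and zero elsewhere. This function is continuously differentiable. Its second derivative is $O(d^{-2})$, and is negative only where $\varphi>1/2$. For large $d_0$, each increment $\xi$ therefore satisfies
$$\varphi(y+\xi)\ge(1-C/d^2)\varphi(y)+\varphi'(y)\xi.$$
Iterating, $Y$ stays in $(-d,d)$ for $\ell'$ steps with probability at least $ce^{-C\ell/d^2}$.

*Closing the loop.* Track the state together with the height modulo $\Delta$. The part of this graph reachable from $(q_0,0)$ is strongly connected, since any loop at $q_0$ can be repeated $\Delta$ times. Its period divides $\ell'$, since $w_0$ and the strings of $X_\ell$ all lead to $(q_f,0)$.

So, for a constant $k_0$, every path of length $\ell'-k_0$ from $(q_0,0)$ can return there in exactly $k_0$ steps. Thus, with probability at least $ce^{-C\ell/d^2}$, the chain traces a loop of length $\ell'$ that stays in $[-2d,2d]$ and has height divisible by $\Delta$.

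*Cancelling the height.* Cut the loop into blocks of length $\kappa$, and let $n_+$ and $n_-$ count the high and low switches. The quantity $e^{-\theta\Delta}n_+-n_-$ is a sum of bounded martingale differences. By Azuma's inequality, for large constants $C'$ and $d_0$, we lose at most half the probability by requiring
$$n_+,n_-\ge c\ell,\qquad |e^{-\theta\Delta}n_+-n_-|\le C'\ell/d.$$
At the cost of a factor $O(d)$, fix the height to be $j\Delta$. Suppose $j\ge0$, the other case being symmetric.

Change $j$ high switches to low ones. The new loop has height zero and stays in $[-4d,4d]$. For fixed $n_+$ and $n_-$, each loop has $\binom{n_+}{j}$ images and each image has at most $\binom{n_-+j}{j}$ preimages. Different pairs $(n_+,n_-)$ give disjoint sets of images. Since $j\le2d\le2\ell/d$, the total weight is multiplied by at least
$$\left(\frac{e^{-\theta\Delta}(n_+-j)}{n_-+j}\right)^j\ge(1-C/d)^{2d}\ge c.$$

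*Rotation.* As in the cycle lemma [6], rotate each loop to start at a lowest point. This preserves weight, is at most $\ell'$-to-one, and gives a well-nested loop of depth at most $8d$. Keep the loops at the most common starting state, and insert them into $w_0$. ∎

**Nodes.** For upper bounds, we may intersect the hypothesis $H$ with the language of the skeleton, since this cannot lower its score. The product DFA has $n=O(s)$ states. A *node* is a pair consisting of a time and a product state, and $V_t$ is the node reached at time $t$. Sums over nodes range over times less than $\ell$.

Let $\nu$ be the uniform distribution on $H_\ell$. Under both $\mu$ and $\nu$, the law of the next symbol depends only on the current node $v$. We denote these laws by $\mu_v$ and $\nu_v$, and write $va$ for the successor of $v$ on symbol $a$.

### 5.2 Unbiased Skeletons

**Theorem 5.3.** *If the skeleton is unbiased and $s_0\le s\le\sqrt\ell$, then*
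$$c\,\frac{s^3}{\ell^{3/2}}\le F^*(s,\ell)\le C\,\frac{s^3(\ln\ell)^{21}}{\ell^{3/2}}.$$
*The lower bound is attained with recall 1. By contrast, restricting $X$ to depth $d\ge1$ gives a score of at most $C\ell^{3/2}e^{-c\ell/d^2}$.*

*Proof.* We begin with the last claim. By the second martingale of Section 5.1, the chain leaves a strip of width $d$ in expected time $O(d^2)$, from any starting point. By Markov's inequality, it leaves within each further $Cd^2$ steps with probability at least $1/2$. Dividing the resulting bound $Ce^{-c\ell/d^2}$ by $\mu(X_\ell)\ge c\ell^{-3/2}$ bounds the recall.

**The construction.** Run the skeleton and keep the height modulo $m$. Call a counter step from $m-1$ to $0$ on an opening bracket an *upward wrap*. Call a step from $0$ to $m-1$ on a closing bracket a *downward wrap*. Accept if all of the following hold:

1. the skeleton accepts and the counter ends at $0$;
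2. the first wrap, if any, is upward;
3. the last wrap, if any, is downward.

This needs at most $3m|Q|+1$ states, so we may take $m=\Theta(s)$ with $m\le\sqrt\ell$. Every string of $X$ is accepted.

Split an accepted path into thirds. Its first third satisfies Lemma 5.1(b), and its last third satisfies the backward version. Given these two parts, the height of the middle third is prescribed modulo $m$. Since $\theta=0$, all paths of length $\ell$ have weight $\lambda^{-\ell}$. Hence $|H_\ell|\le C\lambda^\ell/m^3$. By (3), the precision is at least $cm^3/\ell^{3/2}$.

**The upper bound.** Since $\theta=0$, the distribution $\nu$ is $\mu$ conditioned on acceptance. We first show that conditioning on a small DFA can steer the chain only weakly. Let $p(v)$ be the $\mu$-probability of acceptance from $v$, so that $\nu_v(a)=\mu_v(a)p(va)/p(v)$. Put $\beta(v)=\mathrm{TV}(\nu_v,\mu_v)$.

**Lemma 5.4.** *Start $\nu$ at a node $v_0$ with $p(v_0)=e^{-K}>0$. For any numbers $\gamma_t\ge0$,*
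$$\mathbb E\sum_t\gamma_t\,\beta(V_t)\le\Big(nK^2\sum_t\gamma_t^3\Big)^{1/3}.$$

*Proof.* Let $\omega(v)$ be the probability of visiting $v$. The quantity $\ln p(V_t)$ starts at $-K$ and ends at $0$. Its expected increase at $v$ is $\mathrm{KL}(\nu_v\|\mu_v)\ge2\beta(v)^2$. Therefore $\sum_v\omega\beta^2\le K$.

Now run two independent copies, and consider the larger of their two values of $\ln p$. This also goes from $-K$ to $0$. Its expected increase is always non-negative, as we see by following the leading copy.

Suppose both copies are at $v$ and read symbols $a$ and $a'$. Using $\ln z\ge1-1/z$, the expected increase is at least
$$1-\sum_{a,a'}\min\big(\mu_v(a)\nu_v(a'),\ \nu_v(a)\mu_v(a')\big)\ \ge\ 1-\sum_a\min(\mu_v(a),\nu_v(a))=\beta(v).$$
Therefore $\sum_v\omega^2\beta\le K$.

Cauchy–Schwarz now gives $\sum_v(\omega\beta)^{3/2}\le K$. Since there are at most $n$ nodes at each time, Hölder's inequality proves the lemma. ∎

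We return to the theorem. Put $L=\ln\ell$ and $B=sL^7$. We may assume $B^2\le\ell$ and $\mathrm{rec}\ge\ell^{-2}$, as otherwise the bound is immediate. Then $\mu(H_\ell)\ge\ell^{-4}$ by (3). It suffices to prove
$$\mathrm{prec}=\nu(X)\le CB^3/\ell^{3/2}.$$

Define
$$T_t=B^2+\min(t,\ell-t),\qquad a_t=L^{-1/2}B^{1/6}T_t^{5/12},\qquad \delta_t=a_{t+1}-a_t.$$
Then $B/\sqrt L\le a_t\le\sqrt{T_t/L}$ and $|\delta_t|\le Ca_t/T_t\le C/a_t$. Summing powers of $T_t$ gives
$$\sum_t a_t^{-3}\le \frac{CL^{3/2}}B,\qquad L\sum_t\delta_t^2\le C,\qquad \sum_t|\delta_t|\sqrt{L/T_t}\le C.\tag{4}$$

*Step 1: three unlikely events.* Each of the following has $\nu$-probability at most $\ell^{-2}$.

- **E1:** $h_t-h_\ell>C_1\sqrt{(\ell-t)L}$ for some $t$, where $C_1$ is a large constant.
- **E2:** $p(V_t)<\ell^{-6}$ for some $t$.
- **E3:** E2 does not occur, and $\sum_t\beta(V_t)/a_t>10$.

By Azuma's inequality, E1 has $\mu$-probability at most $\ell^{-6}$. By stopping at the first node that witnesses E2, the event that E2 occurs and the string is accepted also has $\mu$-probability at most $\ell^{-6}$. Conditioning on acceptance multiplies these bounds by at most $\ell^4$.

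For E3, stop the sum just before E2 first occurs. Each term is at most $1/L$. From any node with $p\ge\ell^{-6}$, Lemma 5.4 and (4) bound the expected remainder by
$$C\big(sL^2\cdot L^{3/2}/B\big)^{1/3}=CL^{-7/6}\le1/L.$$
Apply Markov's inequality each time the sum passes a multiple of $3/L$. It follows that the sum exceeds $3j/L$ with probability at most $2^{-j}$. Take $j=\lceil3L\rceil$.

*Step 2: a potential.* Put $\alpha=1-1/L$ and
$$G(x,u)=x^\alpha u^{-\alpha-1/2}e^{-x^2/2u}.$$
For $\alpha=1$, this would be proportional to the first-passage density of Brownian motion. The smaller exponent provides some slack:
$$\frac{G_x}G=\frac\alpha x-\frac xu,\qquad \tfrac12G_{xx}-G_u=-\frac{\alpha\,G}{2Lx^2}.\tag{5}$$
Let $x_t=Y_t+a_t$ and $u_t=\sigma^2(\ell-t+B^2)$. We add the usual correction for state-dependent variance, and set
$$Z_t=G(x_t,u_t)+\tfrac12\,g(q_t)\,G_{xx}(x_t,u_t).$$

Call a time $t$ *regular* if $0\le h_t\le C_1\sqrt{(\ell-t)L}$. At such a time,
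$$1/x_t\le1/a_t,\qquad x_t/u_t\le C\sqrt{L/T_t}\le C/a_t,\qquad 1/u_t\le C/a_t^2.$$
The ratio $\partial_x^i\partial_u^jG/G$ is a polynomial in $1/x$, $x/u$ and $1/u$. It is homogeneous of degree $i+2j$ when these variables have degrees $1$, $1$ and $2$. So it is $O(a_t^{-i-2j})$ within bounded distance of $(x_t,u_t)$.

In particular, both $Z_t$ and $Z_{t+1}$ equal $(1+O(1/a_t))\,G(x_t,u_t)$. Taylor expansion at $(x_t,u_t)$ gives
$$Z_{t+1}-Z_t=G_x(\xi_t+\delta_t)+\tfrac12G_{xx}\big(\xi_t^2+g(q_{t+1})-g(q_t)\big)-\sigma^2G_u+O(Ga_t^{-3}).$$
By (2) and (5), its conditional expectation under $\mu$ is
$$G\cdot\Big(\frac{\alpha\delta_t}{x_t}-\frac{\alpha\sigma^2}{2Lx_t^2}-\frac{\delta_tx_t}{u_t}+O(a_t^{-3})\Big).$$
Completing the square bounds the first two terms in the brackets by $CL\delta_t^2$. By (4), the whole expression is at most $\varepsilon_tZ_t$, for deterministic $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le C$.

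Replacing $\mu$ by $\nu$ changes this expectation by at most $C_2Z_t\beta(V_t)/a_t$, for a constant $C_2$. Hence
$$Z_t\,\exp\Big(-\sum_{i<t}\big(\varepsilon_i+C_2\beta(V_i)/a_i\big)\Big)\,\mathbf 1[\text{times }0,\dots,t\text{ are regular}]$$
is a non-negative supermartingale under $\nu$, taken to be zero once the indicator vanishes.

*Step 3: conclusion.* The initial value is at most $Ca_0^\alpha\ell^{-\alpha-1/2}$. On a string of $X$ that avoids E1–E3, every time is regular and the exponential factor is at least $c$. Since $a_\ell=a_0\le B$, the final value on such a string is at least $ca_0^\alpha(B^2)^{-\alpha-1/2}$. Markov's inequality gives
$$\nu(X)\le3\ell^{-2}+C(B^2/\ell)^{3/2-1/L}\le CB^3/\ell^{3/2},$$
as required. ∎

### 5.3 Biased Skeletons

In a biased skeleton, the number of paths varies exponentially with their height. A DFA that loses track of the height therefore admits very many invalid strings. We make this precise by showing that, in an accurate hypothesis, the logarithm of the number of accepted completions must itself act as a bracket counter.

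**Theorem 5.5.** *If the skeleton is biased and $s_0\le s\le\sqrt\ell$, then*
$$c\,\ell^{-3/2}e^{-C\ell/s^2}\le F^*(s,\ell)\le C\,\ell^{3/4}e^{-c\ell/s^2}.$$
*The lower bound is attained by restricting the depth.*

*Proof.* For the lower bound, accept the well-nested paths from $q_0$ to $q_f$ of depth at most $9d$. This uses at most $s$ states for some $d=\Theta(s)$. Both $H_\ell$ and $X_\ell$ have total weight $O(1)$, and all their strings have equal weight. The bound follows from Lemma 5.2.

For the upper bound, let $N(v)$ count the accepted completions from $v$, so that $\nu_v(a)=N(va)/N(v)$. For a node $v$ with time $t$, skeleton state $q$ and $N(v)>0$, define
$$W(v)=f(q)+\frac1\theta\ln\frac{N(v)\lambda^t}{r(q)}.$$
Substituting the transition probabilities of $\mu$ gives
$$W(va)-W(v)=\xi+\frac1\theta\ln\frac{\nu_v(a)}{\mu_v(a)},\tag{6}$$
where $\xi$ is the increment of $Y$ on that transition.

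Draw a string uniformly from $H_\ell\cap X$. Let $\rho_t$ be the law of its next symbol given its first $t$ symbols, and put
$$k_t=\mathrm{KL}(\rho_t\|\nu_{V_t})+\mathrm{KL}(\rho_t\|\mu_{V_t}).$$
By the chain rule and (3),
$$K:=\mathbb E\sum_tk_t=\ln\frac1{\mathrm{prec}}+\ln\frac1{\mathrm{rec}\cdot\mu(X_\ell)}\le\ln\frac{C\ell^{3/2}}{\mathrm{prec}\cdot\mathrm{rec}}.\tag{7}$$
Since $\mathrm{F1}^2\le\mathrm{prec}\cdot\mathrm{rec}$, it suffices to prove $K\ge c\ell/n^2$.

Put $e_t=k_t+\sqrt{k_t}$ and $D=\mathbb E\sum_te_t$. Then $D\le K+\sqrt{\ell K}$. Given the past, $\rho_t$ is within total variation distance $e_t$ of $\mu_{V_t}$. Applying (1) twice, the last term of (6) has expected absolute value $O(e_t)$. So the conditional mean increment of $W$ is $O(e_t)$ in absolute value.

We now use a discrete version of Tanaka's local-time argument. Draw a second, independent string, marked by primes, and put $R_t=W(V_t)-W(V_t')$. Then $R_0=0$. Also $R_\ell=0$, because both strings end with $N=1$ and $q=q_f$.

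At every step, convexity of the absolute value shows that the conditional expected increase of $|R_t|$ is at least $-C(e_t+e_t')$. If $V_t=V_t'$, with skeleton state $q$, then $R_t=0$ and the expected increase is at least
$$\mathbb E_\mu|\xi-\xi'|-C(e_t+e_t')\ \ge\ c\sigma_q^2-C(e_t+e_t').$$
Here we used $\mathbb E_\mu|\xi-\xi'|\ge\mathbb E_\mu|\xi|$ and the boundedness of $\xi$.

Let $\omega(v)$ be the probability that one string visits $v$, and write $\sigma_v^2$ for $\sigma_q^2$ at its skeleton state. Summing over time gives
$$\sum_v\omega(v)^2\sigma_v^2\le CD.\tag{8}$$
On the other hand, summing (2) along one string gives
$$\sum_v\omega(v)\sigma_v^2\ge\sigma^2\ell-C-CD.$$
So either $D\ge c\ell$, or this last sum is at least $\sigma^2\ell/2$. In the second case, Cauchy–Schwarz over the at most $n\ell$ nodes shows that the left side of (8) is at least $c\ell/n$.

In both cases $K+\sqrt{\ell K}\ge D\ge c\ell/n$, and so $K\ge c\ell/n^2$. ∎

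### 5.4 Constant Scores

For constant scores, the logarithmic and polynomial losses above can be avoided.

**Theorem 5.6.** *For either kind of skeleton and every $s$, we have $F^*(s,\ell)\le C(s/\sqrt\ell)^{1/2}$. Moreover, for $d\ge2$, at most a fraction $C\sqrt\ell/d$ of $X_\ell$ has depth $d$ or more.*

*Proof.* Paths of length $k$ with no negative prefix and a prescribed height have total weight $O(1/k)$. To see this, take $m>k$, and apply Lemma 5.1(b) to the first half and (c) to the second. The same holds for backward heights. Consequently, at most $E:=C\lambda^\ell/\ell^2$ well-nested paths of length $\ell$ have a prescribed state and height at time $\lfloor\ell/2\rfloor$.

For a node $v$ at that time, let $P_v$ be the set of prefixes reaching it, and $S_v$ its set of accepted completions. The well-nested strings of $P_vS_v$ with middle height $y$ form a product $P_{v,y}S_{v,y}$ of size at most $E$. For fixed $v$, the sets $P_{v,y}$ are disjoint, as are the sets $S_{v,y}$. Two applications of Cauchy–Schwarz give
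$$|H_\ell\cap X|\le\sqrt E\sum_{v,y}\sqrt{|P_{v,y}||S_{v,y}|}\le\sqrt E\sum_v\sqrt{|P_v||S_v|}\le\sqrt{En|H_\ell|}.$$
With (3), this gives $\mathrm{prec}\cdot\mathrm{rec}\le Cn/\sqrt\ell$.

For the second claim, the first halves that reach height $d$ have total weight $O(1/d)$ by Lemma 5.1(a). The completions of each have total weight $O(1/\ell)$. The case where the second half reaches $d$ is symmetric. Compare with (3). ∎

### 5.5 Two Bracket Types

Now let $X$ be the language generated by $S\to(S)S\mid[S]S\mid\varepsilon$. Let $\ell=2k$ and $b=\log_2s$.

**Theorem 5.7.** *Let $\ell\to\infty$ through even values.*

1. *If $b\to\infty$ and $b^2\ln\ell=o(\ell)$, then $F^*(s,\ell)=\exp\big(-(\pi^2/2+o(1))\,\ell/b^2\big)$.*
2. *If $b/\sqrt\ell\to x\in(0,\infty)$, then $F^*(s,\ell)\to2\Psi(x)/(1+\Psi(x))$.*

*Restricting the depth to $\lfloor b\rfloor-1$ attains both expressions.*

*Proof.* The *shape* of a string records which positions open and which close. Each Dyck path is the shape of $2^k$ strings of $X_\ell$.

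Suppose we cut a Dyck path at $j\ge0$ times, and $\chi$ matched pairs have their ends in different segments. The *excess* of the path is the maximum of $\chi-jb$ over all choices of cuts. Intuitively, it counts the bits that must cross the cuts but do not fit in the states. We begin with a lemma.

**Lemma 5.8.** *Let $R_y$ be the fraction of Dyck paths of length $\ell$ with excess at most $y$. Then*
$$F^*(s,\ell)\le\frac{2R_y}{1+R_y}+2^{-y/2}.$$

*Proof.* Fix a shape $P$ and cuts with $\chi-jb>y$. Let $H_P$ be the set of accepted strings of that shape. Classifying them by their states at the cuts partitions $H_P$ into at most $s^j$ products $U=U_0\times\dots\times U_j$.

Fix one product, and suppose segment $i$ contains $k_i$ whole pairs. Given the types of the crossing pairs that meet segment $i$, let $f_i$ count the strings of $U_i$ that have these types and match correctly inside. Then $f_i\le2^{k_i}$ and $\sum f_i\le|U_i|$, so $\|f_i\|_2^2\le2^{k_i}|U_i|$.

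Each crossing pair meets exactly two segments, and $\sum_ik_i=k-\chi$. Finner's inequality gives $|U\cap X|\le\sqrt{2^{k-\chi}|U|}$. Summing over the products by Cauchy–Schwarz,
$$|H_P\cap X|\le\sqrt{s^j2^{k-\chi}|H_P|}\le2^{-y/2}\sqrt{2^k|H_P|}.$$

By Cauchy–Schwarz again, the shapes of excess above $y$ contribute at most $2^{-y/2}\sqrt{|X_\ell||H_\ell|}$ strings to $H_\ell\cap X$. They therefore contribute at most $2^{-y/2}$ to the score. The other shapes contribute $z\le\min(|H_\ell|,R_y|X_\ell|)$ strings, and so at most $2z/(z+|X_\ell|)\le2R_y/(1+R_y)$ to the score. ∎

**Lower bounds.** Restricting the depth to $d=\lfloor b\rfloor-1$ uses $2^{d+1}\le s$ states and has precision 1. In case 2, its recall tends to $\Psi(x)$.

For case 1, diagonalising the adjacency matrix of a path on $d+1$ vertices gives the classical count [5]
$$\frac{2^{\ell+1}}{d+2}\sum_{i=1}^{d+1}\sin^2\frac{i\pi}{d+2}\,\cos^\ell\frac{i\pi}{d+2}$$
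of Dyck paths of depth at most $d$. All terms are non-negative, and there are at most $2^\ell$ Dyck paths in total. The term $i=1$ gives the required recall.

**Upper bound in case 2.** One cut at a highest point shows that the excess is at least the depth minus $b$. Apply Lemma 5.8 with $y=\ell^{1/4}$.

**Upper bound in case 1.** Take $y=20\ell/b^2$. The term $2^{-y/2}$ is small enough because $10\ln2>\pi^2/2$. It remains to bound $R_y$.

Take $J=\lceil\ell/b^{5/2}\rceil$ consecutive windows of length $T=\lfloor\ell/J\rfloor$. Call a window *wide* if two of its heights differ by more than $b+b^{3/4}$.

Suppose there are $J'$ wide windows. At least half contain a rise of that size, or at least half contain a fall of that size. Cut at the top of one such rise in each, or of one such fall in each. Every cut then accounts for more than $b+b^{3/4}$ distinct crossing pairs, so the excess is at least $J'b^{3/4}/2$. Hence a path of excess at most $y$ has at most $40Jb^{-1/4}$ wide windows.

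Put $d'=\lfloor b+b^{3/4}\rfloor$. For a simple random walk, the windows are independent. A window that is not wide can be translated into a walk on a path with $d'+1$ vertices. The largest eigenvalue of that graph bounds the probability of this event by
$$(d'+1)\cos^T\frac{\pi}{d'+2}=\exp\big(-(\pi^2/2+o(1))\,T/b^2\big).$$
Here we used $T/(b^2\ln b)\to\infty$, which follows from the assumptions of case 1.

There are at most $2^J$ choices of wide windows, and a random walk is a Dyck path with probability $\Theta(\ell^{-3/2})$. Therefore
$$R_y\le C\ell^{3/2}\,2^J\exp\big(-(\pi^2/2+o(1))\,JT/b^2\big).$$
Finally, $JT=(1-o(1))\ell$, and both $J$ and $\ln\ell$ are $o(\ell/b^2)$. ∎

## 6 Evaluation on the Benchmark Languages

We now apply the theorems to the grammars of [8], without depth bounds. The language `dyck` is that of Theorem 5.7.

### 6.1 `arith` Is Unbiased

This language has ten one-digit operands, four binary operators and parentheses. Its skeleton has a state $q_0$ that expects an operand and a state $q_f$ that expects an operator. Its strings are exactly the well-nested paths from $q_0$ to $q_f$, so any digit serves as $w_0$. We have
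$$M(\vartheta)=\begin{pmatrix}e^\vartheta&10\\4&e^{-\vartheta}\end{pmatrix}.$$
The trace and determinant are even in $\vartheta$. Hence $\Lambda'(0)=0$, and Theorem 5.3 applies.

### 6.2 `json` Is Biased

A string of `json` is an *object*: a non-empty, comma-separated list of `key:value` pairs in braces. A key is a quoted string of zero or one characters from an alphabet of 256. A value is an object, such a quoted string, or a digit.

The skeleton records which token is expected and how much of a quoted string has been read. The state $q_0$ expects a value, and $q_f$ expects a comma or closing brace. Braces outside quoted strings have heights $\pm1$. A quote directly after `""` completes a one-character string. This keeps the skeleton deterministic, since a quote never follows a complete token. For $w_0$, take any object that visits every state inside its outer braces.

Quoted strings have generating function $\tau(z)=z^2+256z^3$. A first-return path at $q_0$ has one of two forms:

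- an opening brace, a key and a colon;
- a quoted string or digit, any number of closing braces, a comma, a key and a colon.

Thus $z=1/\Lambda(\vartheta)$ is the solution in $(0,e^\vartheta)$ of
$$z^2\tau(z)\left(e^\vartheta+\frac{\tau(z)+10z}{1-ze^{-\vartheta}}\right)=1.\tag{9}$$

Suppose $\Lambda'(0)=0$. Differentiating (9) at $\vartheta=0$ gives $z(\tau(z)+10z)=(1-z)^2$. Substituting this into (9) gives $z\tau(z)=1$. Together these imply $1+10z^2=(1-z)^2$, which is impossible for $0<z<1$. So the skeleton is biased, and Theorem 5.5 applies.

### 6.3 The Cost of a High Score

**Corollary 6.1.** *Fix $\phi\in(0,1)$. As $\ell$ grows through admissible lengths, the least number of states of a DFA with F1-score at least $\phi$ is $\Theta(\sqrt\ell)$ for `arith` and `json`. For `dyck` it is $2^{(x+o(1))\sqrt\ell}$, where $\Psi(x)=\phi/(2-\phi)$.*

*Proof.* The depth-$d$ restrictions of `arith` and `json` have DFAs with $O(d)$ states, so Theorem 5.6 gives both bounds. For `dyck`, apply Theorem 5.7(2). The function $\Psi$ is strictly increasing on $(0,\infty)$, being an analytic distribution function there. ∎

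## 7 Discussion

### 7.1 Consequences for PL\*

PL\* stores at least one table row for each state of its hypothesis. Corollary 6.1 therefore gives lower bounds on its space usage that no sampler or teacher can avoid. Our upper bounds on the score use only the number of states available at each position. They remain valid if the transitions may depend on the position.

The results do not conflict with the experiments in [8], which concern short strings and bounded depth. They describe what happens as the strings grow and the depth bound is lifted. They also show that the best fallback depends on the language. On `json` and `dyck`, discarding deep strings is optimal to the accuracy of Table 1. On `arith`, a small DFA can do far better by keeping full recall and checking the first and last wraps of a counter.

### 7.2 Future Work

We have not optimised the logarithmic factor in Theorem 5.3, or found the constant in the exponent of Theorem 5.5. Our proofs do not cover nondeterministic hypotheses. Finally, our constructions use knowledge of the target. It would be useful to know whether a learner can find them through prefix queries when given a budget of states.

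## 8 Conclusion

We have bounded the F1-score that any DFA learner can achieve on the nested benchmarks of PL\*, and matched the bounds to the accuracy shown in Table 1. For single-bracket languages, the score decays polynomially below the threshold of $\sqrt\ell$ states if the skeleton is unbiased. If it is biased, the decay is exponential in $\ell/s^2$, up to polynomial factors. For two bracket types, the threshold is $2^{\Theta(\sqrt\ell)}$ states, and restricted nesting is asymptotically optimal.
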